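# Limits of data selection for kernel learning curves in the Teacher-Student framework

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a learner beat its scaling law by choosing which examples to keep? We study this question in the model of Spigler, Geiger and Wyart, where the target is a stationary Gaussian field on the $d$-dimensional torus with a power-law spectrum. There, $n$ examples chosen without their labels recover at most $n$ modes of the target. We let the examples be picked after seeing the target, from a pool $P$ times larger, with arbitrary weights and labels. For every translation-invariant Student fixed in advance, we prove that at most about $\kappa n\min(\log P,\,d\log d)$ modes are recovered, with $\kappa$ explicit. Thus the learning curve exponent cannot exceed the Teacher's exponent $\beta_T$, even with an infinite pool. Conversely, we construct a pool, a pruning rule and a Student for which weighted ridge regression recovers about $\kappa n\min(\log P,\,\frac12d\log d)$ modes, using the true labels when $\beta_T<2$. In both statements $n\to\infty$ first, and "about" refers to large values of the minimum at fixed $\beta_T$. The gain from pruning is therefore determined, with its constant, for $1\ll P\le d^{d/2}$. The level at which it saturates in large dimension is determined within a factor of two.

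## 1 Introduction

The test error of many learning algorithms decays as a power $n^{-\beta}$ of the number of examples. Spigler, Geiger and Wyart [1] computed $\beta$ when a Gaussian field, the Teacher, is observed on a regular lattice and interpolated with a Student kernel. If the Fourier transforms of the two kernels decay with exponents $\alpha_T$ and $\alpha_S$, they find

$$\beta=\frac1d\min(\alpha_T-d,\,2\alpha_S).\tag{1}$$

They interpret the first term through a simple rule: $n$ examples reveal of order $n$ modes of the target, and the error is the power left in the other modes.

In that calculation the training points are placed before the target is drawn. In practice one often prunes a large labelled pool, or distills it into a small synthetic dataset. For the perceptron, pruning can turn a power law into a much faster decay [2]. Counting parameters does not exclude such a gain for kernels, since the position of a single point could encode arbitrarily many bits about the target. We ask how far Eq. (1), and the rule of one mode per example, can be improved in this way.

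In Section 4 we show that neither term of Eq. (1) can be improved. The bound for the first term requires no smoothness or positivity of the Student, and no control of the coefficients or of the spacing of the points.

The number of modes per example, on the other hand, can be large. Let $\beta_T=(\alpha_T-d)/d$ and suppose that a fraction $1/P$ of the pool is kept. Combining Section 4 with the construction of Section 5, the best achievable number is

$$(1+o(1))\,\kappa\log P,\qquad \kappa=2(1+\beta_T)^{-1-1/\beta_T},\qquad P\le d^{d/2}.\tag{2}$$

Here $n\to\infty$ first and then $P\to\infty$ at fixed $\beta_T$. The optimum is over pools, translation-invariant Students, retained points and coefficients. The growth in Eq. (2) eventually stops: for $P=\infty$ and large $d$, the number lies between $(\frac12-o(1))\kappa d\log d$ and $(1+o(1))\kappa d\log d$.

## 2 Related works

For points chosen independently of the target, the spectral tail is a classical lower bound on the error [3]. Known limitations of pruning concern particular families of rules, such as score-based rules [4] or bounded reweightings of the input distribution [5]. Distillation for kernel regression was introduced in [6], and upper bounds on the size of distilled sets appear in [7]. Our lower bound applies to all these procedures when the final predictor is a kernel expansion on the retained points.

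The closest mathematical result is due to Maiorov [8]. He bounded from below the worst-case error, over a Sobolev ball, of approximation by $n$ translates of an arbitrary function on the torus. His bound is sharp up to a logarithm of $n$. That logarithm matters here, because it leaves room for an unbounded gain in fixed dimension. We remove it, treat typical targets, and find the dependence on $d$. In one dimension, free knots are known not to improve the order of spline approximation of integrated Brownian motion [9]. Saturation at the Student's exponent has recently been analyzed for quasi-uniform points [10, 11]. Our Theorem 2 is a short complement for target-dependent points, based on the standard use of bump functions in empty cells.

The construction borrows power allocation and successive decoding from sparse regression codes [12, 13]. Those codes use dictionaries with independent Gaussian entries. Ours consists of translates of one kernel, which is why the gain saturates. The use of volumes of complex varieties to estimate distances follows Demmel [14].

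## 3 Data selection in kernel Teacher-Student problems

We work on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with modes $e_k(x)=e^{2\pi ik\cdot x}$, $k\in\mathbb Z^d$. Fourier coefficients are written $f_k$, and $\|\cdot\|$ is the $L^2$ norm. The test error of a predictor $f$ is $\mathrm{MSE}=\|Z-f\|^2$.

**Teacher.** The target $Z$ is a real centered stationary Gaussian field with covariance $K_T$ and spectrum

$$0<\lambda_k=\mathbb E|Z_k|^2=c_T|k|^{-\alpha_T}(1+o(1)),\qquad \alpha_T>d.$$

Put $a=\alpha_T/d=1+\beta_T$. After rescaling $Z$, the ordered eigenvalues satisfy $\lambda_{(\rho)}\sim\rho^{-a}$. The power beyond rank $t$ is

$$\tau(t)=\sum_{\rho>t}\lambda_{(\rho)}\sim t^{-\beta_T}/\beta_T.$$

We say that a predictor *recovers $t$ modes* if its error is $\tau(t)$. With $n$ observations at points independent of $Z$, the expected error is at least $\tau(n)$ [3].

**Selection.** A *pool* $\Pi$ is a set of at most $Pn$ points, chosen independently of $Z$. When $P=\infty$ it may be the whole torus. The Student $K_S$ may depend on $n$ but not on $Z$. The smallest error available to a selector who knows $Z$ is

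$$\mathcal E_n(Z)=\inf\Big\{\Big\|Z-\sum_{j=1}^n b_jK_S(\cdot-x_j)\Big\|^2:\ x_j\in\Pi,\ b_j\in\mathbb R\Big\}.$$

This bounds from below the error of interpolation, and that of weighted ridge regression,

$$\hat Z=\arg\min_f\ \sum_j w_j\big(f(x_j)-y_j\big)^2+\|f\|_{K_S}^2,\qquad w_j>0,\tag{3}$$

where $\|\cdot\|_{K_S}$ is the norm of the reproducing kernel Hilbert space (RKHS). The labels may be *true*, $y_j=Z(x_j)$, or *synthetic*.

## 4 Lower bounds on the learning curve

In Appendix A we prove the following.

> **Theorem 1.** For $\beta_T,\varepsilon>0$ there are $c,C>0$, depending only on these two numbers, with the following property. Let $d\ge1$ and $1\le P\le\infty$, and consider a Teacher with $\alpha_T=(1+\beta_T)d$. For all large $n$, every pool and every real $K_S\in L^2(\mathbb T^d)$,
> $$\mathcal E_n(Z)\ \ge\ \tau\Big(n\big[(1+\varepsilon)\kappa\min(\log P,\,d\log d)+C\big]\Big)$$
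> with probability at least $1-e^{-cn}$.

The term $\log P$ comes from counting subsets. The term $d\log d$ comes from the next lemma, which limits the number of distinguishable predictors.

> **Lemma 1.** Let $M\ge2d\lceil n^{1/d}\rceil$ be an integer. Let $\Sigma_n$ be the set of vectors $\big(\sum_{j\le n}b_je_{-k}(x_j)\big)_{|k|_1\le M}$ with $b_j\in\mathbb R$ and $x_j\in\mathbb T^d$. Let $A$ be any linear map into a complex Hilbert space. A subset of $A\Sigma_n$ with norms at most $R$ and mutual distances at least $r$ has at most
> $$\frac{(2M)^{dn}}{n!}\Big(1+\frac{2R}{r}\Big)^{2(d+1)n}$$
> elements. (Proof in Appendix D.)

We use it with $M$ of order $dn^{1/d}$. The factorial then cancels $n^n$ and leaves $d\log d+O(d)$ nats per point, whatever the value of $n$.

The second term of Eq. (1) also survives selection, as we show in Appendix B.

> **Theorem 2.** Suppose that the Fourier coefficients of $K_S$ lie between two positive multiples of $(1+|k|)^{-\alpha_S}$, with $\alpha_S>d$, and let $\beta$ be given by Eq. (1). There is $c>0$, depending on the two kernels, such that for every pool, $n\ge2$ and $0<\eta<1$,
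> $$\mathcal E_n(Z)\ge c\,\eta^2n^{-\beta}$$
> with probability at least $1-\eta$. If $2\alpha_S=\alpha_T-d$, the bound holds with an additional factor $\log n$.

In particular, on the boundary between the two regimes even the lattice error carries a logarithmic correction.

## 5 Asymptotics of optimal pruning

We now show that Theorem 1 is nearly attained. The proof is in Appendix C.

> **Theorem 3.** For $\beta_T>0$ and $0<\varepsilon<1$ there is $L_0$ with the following property. Suppose that
> $$L=\min\big(\log P,\ \tfrac12d\log d\big)\ge L_0,$$
> and consider a Teacher with $\alpha_T=(1+\beta_T)d$. For all large $n$, each bound below is achieved by some finite random pool and a randomized rule that reads only the labels of the pool and keeps at most $n$ points.
>
> (i) Regression (3), with the band-limited Student of Eq. (6) below, has
> $$\mathbb E\,\mathrm{MSE}\le\tau\big((1-\varepsilon)\kappa nL\big).$$
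> If $\beta_T<2$ all labels are true. Otherwise synthetic labels are used.
>
> (ii) Interpolation with $K_S=K_T$ and synthetic labels has $\mathbb E\,\mathrm{MSE}\le\tau(cnL)$, where $c>0$ depends only on $\beta_T$.

Theorems 1 and 3(i) give Eq. (2). Part (ii) shows that the order of the gain does not require a special Student.

The construction draws the retained points first and builds the target around them. Fix $0<\eta\le\frac14$ and $Q\ge1$. For a large parameter $N$ put

$$\delta=L^{-Q},\qquad\theta=N^{-a},\qquad F=\{k:\lambda_k\ge(1+\eta)\theta\}.$$

Here and in the proofs of Theorem 3 and Lemma 2, the constants $c,C$ do not depend on $d$, $L$, $N$ or on the Teacher beyond its exponent $a$. We take $L$ large first. We then take $N$ large depending on everything else, so that in particular $3N/4\le|F|\le N$.

> **Lemma 2.** Let $L\le\frac12d\log d$. For $L$ large and then $N$ large, there are $p_1,\dots,p_m>0$ with sum one such that
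> $$\frac{cN}L\le m\le\frac{(1+o_N(1))\,aN}{2(1-\eta)L},\qquad Np_j\le CL,\qquad Np_j\ge cL\Big(\frac jm\Big)^{a-1}\ \text{ for } j\ge\delta m,\tag{4}$$
> and the following holds. Draw $m$ batches, each of $\lfloor e^L\rfloor$ independent uniform points. Choose $x_j$ uniformly in batch $j$, and let $b_j=\epsilon_j\sqrt{p_j}$ with independent fair signs. Let $\mu$ be the measure with mass $b_j$ at $x_j$. Let $\Gamma$ be an independent stationary Gaussian field with spectrum $\theta$ on $F$ and $\lambda_k$ elsewhere. These variables can be coupled with a Teacher field $Z$, independent of the batches, so that
> $$Z=\sum_{k\in F}\sqrt{\lambda_k-\theta}\,\mu_ke_k+\Gamma+\Delta,\qquad\mathbb E\sum_{k\in F}\frac{|\Delta_k|^2}{\lambda_k}\le C\delta N,\tag{5}$$
> where $\Delta$ has spectrum in $F$. (Proof in Appendix D.)

**Interpretation of Theorems 1 and 3.** Shannon's distortion-rate function for the Teacher, at $R$ nats, is asymptotically $\tau(\kappa R)$. Choosing one example among $P$ carries $\log P$ nats. Eq. (2) thus says that a pruned training set can be an optimal lossy code for the target, with kernel regression as its decoder. The supply of codewords is limited, because at a resolution of $N$ modes the torus offers about $Nd^{d/2}$ distinguishable positions. Ill-conditioned configurations might carry more information than this count suggests. Lemma 1 shows that, to leading order, they can at most double it.

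## 6 Conclusion

For Gaussian Teachers and translation-invariant Students, the exponent found in [1] on a lattice cannot be improved by any choice of points, weights or labels. Selection changes the prefactor. It multiplies the effective number of examples by $\kappa\log P$, up to a ceiling of order $d\log d$.

Several questions remain. We do not know the constant in this ceiling beyond a factor of two. Our true-label construction uses weights and requires $\beta_T<2$. Finally, the selection rule is not shown to be computationally efficient, and the limit $n\to\infty$ is taken first, so we make no quantitative claim about datasets of the size of MNIST.

## Appendix A. Proof of Theorem 1

We replace the set of predictors by a finite codebook and apply Shannon's bound [15, Ch. 10]. It states that if a Gaussian vector has independent coordinates of variances $\lambda_k$, and a set $\mathcal N$ satisfies $\log|\mathcal N|\le\frac12\sum\log_+(\lambda_k/\theta)$, then the mean squared distance from the vector to $\mathcal N$ is at least $\sum\min(\lambda_k,\theta)$.

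Condition on the pool. Write $\beta$ for $\beta_T$ and $H=\min(\log P,d\log d)$. Fix a small $\eta>0$. Constants in this appendix depend only on $\beta$ and $\eta$. Let $N=gn$, with $g\ge1$ chosen below, and put

$$\theta=N^{-a},\qquad B=\{k:(N/\eta)^{-a}\le\lambda_k\le(\eta N)^{-a}\}.$$

As $n\to\infty$,

$$\tfrac12\sum_B\log_+\frac{\lambda_k}\theta\sim R_\eta N,\qquad\sum_B\min(\lambda_k,\theta)\sim D_\eta N^{-\beta},$$

where $R_\eta=\frac a2\int_\eta^1\log\frac1t\,dt$ and $D_\eta=1-\eta+(1-\eta^\beta)/\beta$.

Let $Z_B$ be the projection of $Z$ on the modes in $B$, and let $\mathcal M$ be the set of projections of all predictors. Put $R=2(\mathbb E\|Z_B\|^2)^{1/2}$ and $r=\eta N^{-\beta/2}$, so that $c\le R/r\le C$. Let $\mathcal N\ni0$ be a maximal $r$-separated subset of $\mathcal M$ in the ball of radius $R$.

**Size of the codebook.** If $P<\infty$, then $\mathcal M$ is a union of at most $(eP)^n$ subspaces of dimension at most $n$. Hence $\log|\mathcal N|\le n(\log P+C)$.

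For any $P$ and large $n$, the set $B$ lies in a centered ball of volume $2N/\eta$. Comparison with its inscribed cube shows that this ball has radius at most $\frac12\sqrt d\,(2N/\eta)^{1/d}$. We can therefore apply Lemma 1 with $M=\lfloor4d(2N/\eta)^{1/d}\rfloor$. The map $A$ restricts to $B$ and multiplies by the Fourier coefficients of $K_S$. Since $n!\ge(n/e)^n$,

$$\log|\mathcal N|\le n\big[d\log(8d)+\log(2eg/\eta)+Cd\big].$$

Together, the two bounds give $\log|\mathcal N|\le n[(1+\eta)H+\log g+C]$. Take $g=(1+2\eta)H/R_\eta+C'$ with $C'$ large. The bracket is then at most $gR_\eta-1$, so Shannon's bound applies for large $n$.

**Distance to the predictors.** The set $\mathcal M$ is a union of lines through the origin, and the projection of $Z_B$ on such a line has norm at most $\|Z_B\|$. Thus, when $\|Z_B\|\le R$,

$$\operatorname{dist}(Z_B,\mathcal N)\le\operatorname{dist}(Z_B,\mathcal M)+r.$$

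Both $\|Z_B\|$ and $\operatorname{dist}(Z_B,\mathcal M)$ are Lipschitz functions of a standard Gaussian vector, with constant $(\eta N)^{-a/2}=CN^{-1/2}N^{-\beta/2}$. By Gaussian concentration, the event $\|Z_B\|>R$ contributes $o(N^{-\beta})$ to $\mathbb E\operatorname{dist}(Z_B,\mathcal N)^2$. Therefore

$$\big(\mathbb E\operatorname{dist}(Z_B,\mathcal M)^2\big)^{1/2}\ge\big(\sqrt{D_\eta}-\eta-o(1)\big)N^{-\beta/2}.$$

Using concentration again, with probability at least $1-e^{-cn}$,

$$\mathcal E_n(Z)\ge\operatorname{dist}(Z_B,\mathcal M)^2\ge\big(\sqrt{D_\eta}-2\eta\big)^2(gn)^{-\beta}.$$

None of these estimates depends on $K_S$ or on the pool. For large $n$, the right side exceeds $\tau(Gn)$ whenever $G>g\,[\beta(\sqrt{D_\eta}-2\eta)^2]^{-1/\beta}$. As $\eta\to0$ we have $R_\eta\to a/2$ and $D_\eta\to a/\beta$. The coefficient of $H$ in this threshold thus tends to $2a^{-1-1/\beta}=\kappa$. ∎

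The proof also yields a trigonometric polynomial $Z_B$, of degree $O(n^{1/d})$, at distance at least $c\|Z_B\|$ from every predictor. Normalizing it in the Sobolev space $H^s$ gives the worst-case lower bound $c_{s,d}\,n^{-s/d}$ for $n$ translates of any function, with no logarithmic loss.

## Appendix B. Proof of Theorem 2

Divide the torus into $J^d$ cubes, with $J=\lceil(2n)^{1/d}\rceil$. Fix a smooth $\varphi\ge0$ of integral one, supported inside the unit cube. Let $\varphi_I$ be the translate of $\varphi(J\,\cdot)$ to the cube $I$, and define the smooth function $g_I$ by $K_S*g_I=\varphi_I$.

If the interior of $I$ contains no training point, every predictor satisfies $\langle f,g_I\rangle=\sum_jb_j\varphi_I(x_j)=0$. Moreover,

$$\Big\|\sum_It_Ig_I\Big\|^2\le C\Big\|\sum_It_I\varphi_I\Big\|_{H^{\alpha_S}}^2\le CJ^{2\alpha_S-d}\sum_It_I^2.$$

The last step follows from the disjoint supports for integer orders, and from Hölder's inequality in between. By duality,

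$$\|Z-f\|^2\ge cJ^{d-2\alpha_S}\sum_{I\text{ empty}}\langle Z,g_I\rangle^2.$$

The Fourier coefficients of $\varphi_I$ have modulus at least $J^{-d}/2$ for $|k|\le cJ$. Hence the Gaussian variables $\langle Z,g_I\rangle$ have a common variance

$$v^2\ge cJ^{-2d}\sum_{|k|\le cJ}(1+|k|)^{2\alpha_S-\alpha_T}.$$

Each has modulus below $\eta v/4$ with probability at most $\eta/4$. By Markov's inequality, with probability at least $1-\eta$ this happens for at most a quarter of the cubes. Every training set leaves at least half of the cubes empty, so on this event

$$\mathcal E_n(Z)\ge c\,\eta^2J^{-2\alpha_S}\sum_{|k|\le cJ}(1+|k|)^{2\alpha_S-\alpha_T}.$$

The sum is of order $J^{2\alpha_S-\alpha_T+d}$, $\log J$ or $1$, according as $2\alpha_S$ is larger than, equal to or smaller than $\alpha_T-d$. ∎

## Appendix C. Proof of Theorem 3

Write $\beta$ for $\beta_T$. We first let the selector know all of $Z$, and remove this assumption at the end. Given $Z$ and the batches, it samples the other variables of Lemma 2 from their conditional law.

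### Part (i)

Take $N=2(1-2\eta)nL/a$, so that $m\le(1-\eta)n$ by Eq. (4). The Student has Fourier coefficients

$$K_k=\sqrt{\lambda_k-\theta}-\eta\sqrt\theta\quad(k\in F),\qquad K_k=0\quad(k\notin F).\tag{6}$$

On $F$ we have $K_k>0$ and $\eta\lambda_k/8\le K_k^2\le\lambda_k$. The RKHS consists of the real functions with spectrum in $F$. Put

$$f^\star=K_S*\mu+\Delta,\qquad r=Z-f^\star=\Gamma+\eta\sqrt\theta\sum_{k\in F}\mu_ke_k.$$

The residual $r$ is stationary. Its spectrum $s_k$ equals $(1+\eta^2)\theta$ on $F$ and $\lambda_k$ elsewhere, so

$$\theta|F|\le\sigma^2:=\mathbb E\|r\|^2\le(1+\eta)\sum_k\min(\lambda_k,\theta)\sim(1+\eta)\frac a\beta N^{-\beta}.\tag{7}$$

We will choose weights for which $\hat Z$ is close to $f^\star$.

Fix $\chi_2>\chi_1>\max(1,a/2)$. If $\beta<2$ we can and do require $\chi_2<1+1/\beta$. Take $Q=2\chi_2+1+1/\beta$ and define

$$\gamma=\sqrt\theta\,L^{\chi_2},\qquad\pi_k=\frac{K_k}{K_k+\gamma},\qquad S=\sum_F\pi_k,\qquad\|h\|_*^2=\|h\|^2+\gamma\|h\|_{K_S}^2=\sum_F\frac{|h_k|^2}{\pi_k}.$$

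We have $\pi_k\le\min(1,(\sqrt{\lambda_k}/\gamma)^{1/\chi_1})$ and $a<2\chi_1$. Summing over ranks gives $S\le CNL^{-\chi_2/\chi_1}$, which is $o(n)$ as $L\to\infty$. Also $S\ge1$ and $\pi_0\ge\frac12$ for large $N$.

**A few fixed points.** We claim that there is a deterministic positive measure $\nu$, with at most $\eta n$ atoms, such that

$$\int h^2d\nu+\gamma\|h\|_{K_S}^2\ge\tfrac12\|h\|_*^2\tag{8}$$

for all $h$ in the RKHS, and

$$\mathbb EU^2\le12\eta^2\sigma^2+4\theta S,\qquad U:=\sup_{\|h\|_*\le1}\int rh\,d\nu.\tag{9}$$

We use the sparsification theorem of [16]. If a finite sum $\sum v_iv_i^\top$ has operator norm at most $1$ and trace at most $S$, then a nonnegative reweighting with $O(S/t^2)$ nonzero terms approximates it within $t\in(0,1)$ in operator norm. By Carathéodory's theorem, this also applies to integrals of continuous feature vectors.

In the real Fourier basis $\phi_k$, consider

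$$\Phi=\big(\sqrt{\pi_k}\,\phi_k\big)_{k\in F}\oplus\big(\sqrt{Ss_k/\sigma^2}\,\phi_k\big)_{k\in F'},$$

where $F'\supset F$ is finite and symmetric. Then $|\Phi(x)|^2\le2S$. For large $L$ we have $Ss_k\le\sigma^2$, so $\int\Phi\Phi^\top dx$ has norm at most $2$. We obtain $\nu$ with $O(S/\eta^4)\le\eta n$ atoms such that $E=\int\Phi\Phi^\top(d\nu-dx)$ has norm at most $\eta^2$.

The first diagonal block of $E$ gives Eq. (8). Its entry at $k=0$ gives $\nu(\mathbb T^d)\le2$. Hence $E$ has nuclear norm at most $6S$, and squared Frobenius norm at most $6S\eta^2$. Its off-diagonal block then gives

$$\sum_{k\in F,\,k'\in F'}\pi_ks_{k'}\Big(\int\phi_k\phi_{k'}d\nu\Big)^2\le12\eta^2\sigma^2+2\sum_F\pi_ks_k.$$

Let $F'$ increase to $\mathbb Z^d$ and take a weak limit point of the measures. The number of atoms and both inequalities are preserved. The left side becomes $\mathbb EU^2$, which proves Eq. (9).

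**Signs of the residual.** Let $\psi=|F|^{-1}\sum_Fe_k$ and $z_j=\eta|F|\sqrt{\theta p_j}/\sigma$. Then

$$b_jr(x_j)=\sqrt{p_j}\,(z_j\sigma+Y_j),\qquad Y_j=\epsilon_j\Big(\Gamma(x_j)+\sum_{i\ne j}\epsilon_iz_i\sigma\,\psi(x_j-x_i)\Big).$$

Here $\mathbb EY_j^2\le\sigma^2$, and $z_j^2$ is comparable to $Np_j\le CL$. Lemma 3 in Appendix D gives $\mathbb P(Y_j<-z_j\sigma)\le e^{-z_j^2/4}+e^{-L/2}$. Write $t_-=\max(-t,0)$. Since $\sqrt{p_j}\,\sigma\le C\sqrt\theta\,z_j$, the Cauchy–Schwarz inequality yields

$$\mathbb E\big(b_jr(x_j)\big)_-\le C\sqrt\theta\,\big(e^{-z_j^2/16}+e^{-L/8}\big).$$

Summing with Eq. (4), and using $\delta\le L^{-1/\beta}$ for the first $\delta m$ terms,

$$\mathbb E\sum_j\big(b_jr(x_j)\big)_-\le C\sqrt\theta\,NL^{-1-1/\beta}.\tag{10}$$

**The regression.** Keep the atoms of $\nu$, with their true labels and with weights $\nu/\gamma$. Keep also $x_1,\dots,x_m$, treated as follows.

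- If $\beta<2$, use the true labels and $w_j=|b_j/r(x_j)|$, which is finite almost surely.
- If $\beta\ge2$, use $y_j=f^\star(x_j)+b_j$ and $w_j=1$.

Let $h=\hat Z-f^\star$ and $r_j=y_j-f^\star(x_j)$. The optimality condition for Eq. (3), tested against $h$, reads

$$\|h\|_{K_S}^2+\sum_jw_jh(x_j)^2+\frac1\gamma\int h^2d\nu=\sum_j(w_jr_j-b_j)h(x_j)-\langle\Delta,h\rangle_{K_S}+\frac1\gamma\int rh\,d\nu.$$

If $\beta\ge2$, the first sum on the right vanishes. If $\beta<2$, its $j$-th term is at most

$$w_jh(x_j)^2+\frac{(w_jr_j-b_j)^2}{4w_j}=w_jh(x_j)^2+(b_jr_j)_-.$$

Multiply by $\gamma$, then use Eq. (8) and the Cauchy–Schwarz inequality. In both cases,

$$\|h\|_*^2\le4\gamma\sum_j(b_jr_j)_-+8\gamma^2\sum_F\frac{|\Delta_k|^2}{K_k^2}+8U^2.$$

The first term is zero if $\beta\ge2$. Otherwise its mean is at most $C\theta NL^{\chi_2-1-1/\beta}$, by Eq. (10). The second has mean at most $C\theta NL^{2\chi_2-Q}$, by Eq. (5). Both are $o(\sigma^2)$ as $L\to\infty$, and so is $\theta S$. With Eq. (9), we get $\mathbb E\|h\|^2\le100\eta^2\sigma^2$ for large $L$.

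Since $Z-\hat Z=r-h$, Eq. (7) gives

$$\mathbb E\,\mathrm{MSE}\le(1+10\eta)^2\sigma^2\le(1+10\eta)^2(1+2\eta)\,\tau\big((1-2\eta)\kappa nL\big).$$

For small $\eta$ this is below the claimed bound by a fixed factor.

### Part (ii)

Apply Lemma 2 to the spectrum $\lambda_k^2$, with $\eta=\frac14$ and $Q=2a$. Its threshold is $\theta^2$, where $\theta=N^{-a}$, and we denote its set of modes by $F$. For a Gaussian field $Y$ with this spectrum, Eq. (5) gives

$$\mathbb E\|Y-K_T*\mu-\Delta\|^2\le C\sum_k\min(\lambda_k^2,\theta^2)\le C\theta^2N,$$

where $\Delta=K_T*u$ and $\mathbb E\|u\|^2\le C\delta N$.

By [19], there is a universal $c_0$ with the following property. Every separable RKHS with summable eigenvalues $\omega_1\ge\omega_2\ge\dots$ admits $c_0m$ points $x_i'$ and functions $\varphi_i$ such that, on its unit ball,

$$\Big\|h-\sum_ih(x_i')\varphi_i\Big\|^2\le\frac2m\sum_{\rho\ge m}\omega_\rho.$$

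Apply this to the functions $h=K_T*v$ with $\|v\|\le1$, for which $\omega_\rho=\lambda_{(\rho)}^2$. Taking the adjoint gives

$$\Big\|K_T*u-\sum_i\langle u,\varphi_i\rangle K_T(\cdot-x_i')\Big\|^2\le Cm^{-2a}\|u\|^2\le CL^{2a}\theta^2\|u\|^2.$$

Hence $(1+c_0)m$ translates of $K_T$ approximate $Y$ with mean squared error at most $C\theta^2N$.

Let $Y_0$ be an independent Gaussian field with the nonnegative spectrum $\lambda_k^2-\theta\lambda_k\mathbf 1_F(k)$. Both fields $Y_\pm=\sqrt\theta\,Z_F\pm Y_0$ have spectrum $\lambda_k^2$, and $Z_F=(Y_++Y_-)/(2\sqrt\theta)$. Approximating each of them, we approximate $Z$ with mean squared error at most $C\theta N+2\tau(|F|)\le CN^{-\beta}$.

Take $N=c'nL$, with $c'$ small enough that at most $n/2$ points are used. As $K_T$ is strictly positive definite, this predictor is the interpolant of its own values at those points.

### Reading only the labels of the pool

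For each integer $t$ there are $2t$ points whose Bayes error is at most $2\tau(t)$. We recall the argument from [17, 18]. Draw the points with density proportional to their Gram determinant. The mean Bayes error is $(2t+1)E_{2t+1}/E_{2t}$, where $E_j$ is the $j$-th elementary symmetric function of the eigenvalues. Every set of $2t+1$ ranks contains at least $t+1$ ranks above $t$, so $(t+1)E_{2t+1}\le\tau(t)E_{2t}$.

Let the pool consist of the batches, the fixed points used above, and such a set with $t=\lceil nL^2\rceil$. For large $L$, its size is at most $(1-\eta)ne^L+n+2t\le Pn$.

The selector draws $Z'$ from the posterior given the labels of the pool, and runs the construction on $Z'$. The pair $(Z',\Pi)$ has the law of $(Z,\Pi)$, and $Z'=Z$ on the pool, so true labels remain true. Finally,

$$\mathbb E\|Z-Z'\|^2\le4\tau(t)\le CL^{-\beta}N^{-\beta},$$

which is negligible for large $L$. ∎

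## Appendix D. Proofs of lemmas

### Proof of Lemma 1

We place $\Sigma_n$ in a complex variety of small degree, and then compare volumes. We may assume that $A$ is injective, by replacing it with $A\oplus t\,\mathrm{Id}$ and letting $t\to0$ for a given finite subset. It then simply defines a Hermitian norm on the space of coefficients.

**Degree.** Let $X=\{(z^k)_{|k|_1\le M}:z\in(\mathbb C\setminus\{0\})^d\}$. It is the image of $\{z_iw_i=1,\ i\le d\}\subset\mathbb C^{2d}$ under an embedding of degree at most $M$. By Bézout's inequality, $\deg X\le2^dM^d$. Since $X$ lies in the hyperplane where the coordinate $k=0$ equals one, the closure $\hat X$ of $\mathbb CX$ is an irreducible cone of dimension $d+1$ and of the same degree.

Let $V$ be the closure of the image of the summation map on $\hat X^n$. It is irreducible and contains $\Sigma_n$.

Put $q=\lceil n^{1/d}\rceil$ and choose $n$ distinct points in $\{1,\dots,q\}^d$. By tensor Hermite interpolation, polynomials of degree below $2q$ in each variable take arbitrary values and gradients at these points. Their total degree is at most $M$. The parametrization of $V$ therefore has full rank at these points, with all $b_j=1$. So $\dim V=p:=(d+1)n=\dim\hat X^n$.

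Tuples with two equal entries form a set of smaller dimension. Hence, outside a proper subvariety $V_0\subset V$, the fibres of the summation map are finite and nonempty, and consist of tuples with distinct entries. By symmetry each has at least $n!$ elements.

A generic affine subspace of codimension $p$ avoids $V_0$ and meets $V$ in $\deg V$ points. Its preimage is an affine subspace meeting $\hat X^n$ in a finite set of at least $n!\deg V$ points. Bézout's inequality gives

$$n!\deg V\le\deg(\hat X^n)\le(2M)^{dn}.$$

**Volume.** Let $\omega$ be the volume of the unit ball of $\mathbb C^p$. We use two classical facts about an irreducible complex variety $V$ of dimension $p$ [20]. A ball of radius $t$ centered on $V$ contains $2p$-dimensional volume of $V$ at least $\omega t^{2p}$ (Lelong's inequality), and at most $(\deg V)\,\omega t^{2p}$.

The open balls of radius $r/2$ around our points are disjoint. They lie in the ball of radius $R+r/2$ around $0\in V$. Their number is thus at most $(\deg V)(1+2R/r)^{2p}$. ∎

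### Sums of random translates

The next lemma uses the notation of Section 5. It is where the threshold $\frac12d\log d$ arises.

> **Lemma 3.** Fix $Q'$. Let $\psi$ have even Fourier coefficients, supported in $F$ and lying in $[0,L^{Q'}/N]$. For fixed $x$, let
> $$Y=g+\sum_i\epsilon_ic_i\psi(x-x_i).$$
> Here there are at most $N$ terms, and the centered Gaussian $g$, the fair signs $\epsilon_i$ and the uniform points $x_i$ are independent. Suppose that $\mathbb EY^2\le v^2$ and $|c_i|\le Lv$. For $L\le\frac12d\log d$ large and then $N$ large, there is $Y'$ with
> $$\mathbb P(Y\ne Y')\le e^{-(1-o_L(1))L},\qquad\mathbb Ee^{tY'}\le e^{(1+\delta)t^2v^2/2}\quad\text{for }|t|\le L/v.$$
> In particular, $\mathbb P(\pm Y>zv)\le e^{-z^2/4}+e^{-L/2}$ for $0\le z\le L$.

*Proof.* We may assume $Q'\ge Q+2$. Let $q=\lceil d/\log d\rceil$. Since $|F|\sim(1+\eta)^{-1/a}N$ and the spectrum is asymptotically isotropic, for large $N$ the $q\sqrt d$-neighborhood of $F$ lies in the centered ball $\mathcal B$ of volume $N$.

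Surround each frequency by a unit cube. The number of solutions of $k_1+\dots+k_{2q}=0$ in $F$ is then at most

$$\mathbf 1_{\mathcal B}^{*2q}(0)=\int_{\mathbb R^d}|\widehat{\mathbf 1_{\mathcal B}}|^{2q}\le\Big(\frac e{2q}\Big)^{d/2}N^{2q-1}.$$

The last step is the sharp Hausdorff–Young inequality [21], $\|\hat f\|_{p'}\le(p^{1/p}/p'^{1/p'})^{d/2}\|f\|_p$, with $p'=2q$ and $1/p+1/p'=1$.

Expanding $\int\psi^{2q}$ and applying Markov's inequality gives

$$\big|\{|\psi|>L^{-Q'}\}\big|\le\frac{L^{4qQ'}}N\Big(\frac e{2q}\Big)^{d/2}\le\frac1N\exp\Big(-\frac d2\log d+O(d\log\log d)\Big).$$

Here we used $L\le d^2$. Note that $d\to\infty$ when $L\to\infty$.

Obtain $Y'$ by deleting the terms with $|\psi(x-x_i)|>L^{-Q'}$. A union bound gives the first claim. Each remaining term of the sum, multiplied by $t$, has modulus at most $L^{2-Q'}\le\delta$. The second claim follows from independence and the bound $\cosh y\le1+(1+\delta)y^2/2$ for $|y|\le\delta$. The tail bound is Chernoff's inequality with $t=\pm z/(2v)$. ∎

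### Proof of Lemma 2

We show that a sparse sum plus noise has almost the entropy of a Gaussian with the same covariance.

**Choice of the weights.** For $k\in F$ put $u_k=\lambda_k/\theta-1\ge\eta$, and let

$$\Lambda(t)=\tfrac12\sum_F\log(1+tu_k),\qquad 0\le t\le1.$$

This function is increasing and concave, and $t\Lambda'(t)$ is increasing. Since $\lambda_{(\rho)}\sim\rho^{-a}$,

$$cN\le\Lambda'(1)\le\Lambda(1)\le(1+o_N(1))\frac{aN}2,\qquad\Lambda(t)\le Ct^{1/a}N+o(N).$$

The last bound follows by comparison with $\int_0^\infty\log(1+2t(N/\rho)^a)\,d\rho$.

Set $m=\lceil\Lambda(1)/((1-\eta)L)\rceil$ and $\ell=\Lambda(1)/m$. Thus $\ell\le(1-\eta)L$, with equality in the limit $N\to\infty$. Define $t_j$ by $\Lambda(t_j)=j\ell$, and let $p_j=t_j-t_{j-1}$.

By concavity, $p_j$ is nondecreasing and $p_j\le\ell/\Lambda'(1)\le CL/N$. For $j\ge\delta m$, the bound on $\Lambda$ gives $t_j\ge c(j/m)^a$. Together with $p_j\ge t_j/j$, this proves Eq. (4).

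**Adding one point at a time.** Let $\xi=\Gamma_F/\sqrt\theta$. It is a standard Gaussian vector in the space of real functions with spectrum in $F$. Define

$$W^{(j)}_k=\xi_k+\sqrt{u_k}\sum_{i\le j}b_ie_{-k}(x_i).$$

Denote the batches by $\Pi_0$, and differential entropy by $\mathsf h$. The increment

$$I_j=\mathsf h(W^{(j)}\mid\Pi_0)-\mathsf h(W^{(j-1)}\mid\Pi_0)\ge0$$

is the mutual information, given $\Pi_0$, between $W^{(j)}$ and the sign and index chosen in batch $j$. We claim that $I_j\ge(1-2\delta)\ell$ for $j\ge\delta m$.

Fix such a $j$ and put

$$V=2\Lambda'(t_j),\qquad\psi=\frac1V\sum_F\frac{u_k}{1+t_ju_k}e_k,\qquad s=p_jV.$$

Then $\psi(0)=1$, and the coefficients of $\psi$ are at most $1/(t_jV)\le C\delta^{-a}/N$. The two monotonicity properties of $\Lambda'$ give

$$2\ell(1-p_j/t_j)\le s\le2\ell.$$

So $s/(2\ell)\to1$ as $N\to\infty$, uniformly in $j\ge\delta m$.

For a candidate sign $\epsilon$ and point $x$, consider the statistic

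$$T=\epsilon\sqrt{p_j}\sum_F\frac{\sqrt{u_k}}{1+t_ju_k}W_k^{(j)}e_k(x)=\text{(Gaussian term)}+\epsilon\sum_{i\le j}\epsilon_i\sqrt{p_ip_j}\,V\psi(x-x_i).$$

Its coefficients satisfy $\sqrt{p_ip_j}\,V\le s$. Let $\bar T=\min(T,(1+\eta/4)s)$. Write $\mathbb E_1$ for the expectation when the candidate is the true choice. Write $\mathbb E_0$ for the expectation when its sign and its index in batch $j$ are drawn afresh. The Donsker–Varadhan inequality gives

$$I_j\ge\mathbb E_1\bar T-\log\mathbb E_0e^{\bar T}.$$

Under $\mathbb E_0$, the fresh index equals the true one with probability $1/\lfloor e^L\rfloor$. Otherwise $x$ is independent of $W^{(j)}$, and $T$ has variance

$$p_j\sum_F\frac{u_k+t_ju_k^2}{(1+t_ju_k)^2}=s.$$

Apply Lemma 3 with $v=\sqrt s$ and $t=1$, using the cap on $\bar T$ for the exceptional events. This gives

$$\mathbb E_0e^{\bar T}\le e^{(1+\delta)s/2}+e^{-(1-o_L(1))L+(1+\eta/4)s}\le e^{(1+\delta)s/2}\big(1+e^{-\eta L/3}\big),$$

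because $(\frac12+\frac\eta4)s\le(1-\frac\eta2)L$.

Under $\mathbb E_1$ we have $T=s+Y$, where $Y$ contains the Gaussian term and the terms $i<j$. It is centered, with variance at most $s$. By Lemma 3 and the Cauchy–Schwarz inequality,

$$\mathbb E_1\bar T\ge s-\sqrt{s\,\mathbb P(Y>\eta s/4)}\ge s-e^{-cL}.$$

Hence $I_j\ge(1-\delta)s/2-2e^{-cL}\ge(1-2\delta)\ell$, as claimed.

**Coupling.** Let $\mathcal G$ be the centered Gaussian law with spectrum $1+u_k$ on $F$. Averaged over the batches, $W=W^{(m)}$ is stationary with this same spectrum. Therefore

$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(W\mid\Pi_0)\,\big\|\,\mathcal G\big)=\mathsf h(\mathcal G)-\mathsf h(W\mid\Pi_0)=\Lambda(1)-\sum_jI_j\le3\delta\Lambda(1).$$

Talagrand's inequality [22] states that the squared quadratic Wasserstein distance to a standard Gaussian is at most twice the relative entropy. Apply it after whitening, conditionally on $\Pi_0$. We obtain $W^\star$, with law $\mathcal G$ given $\Pi_0$, such that

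$$\mathbb E\sum_F\frac{|W_k^\star-W_k|^2}{1+u_k}\le6\delta\Lambda(1)\le C\delta N.$$

This coupling can be taken independent of the modes of $\Gamma$ outside $F$. Set $Z_k=\sqrt\theta\,W_k^\star$ on $F$ and $Z_k=\Gamma_k$ elsewhere. Then $Z$ has the law of the Teacher and is independent of the batches, and Eq. (5) holds with $\Delta=\sqrt\theta\,(W^\star-W)$. ∎
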